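# Online Dimension Reduction to Polylogarithmic Dimension against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson–Lindenstrauss lemma replaces $n$ high-dimensional vectors by vectors with $O(\varepsilon^{-2}\log n)$ coordinates and nearly the same inner products. In online learning, each vector must be embedded on arrival, and later vectors may depend on earlier outputs. Random projections fail in this setting. We give a deterministic algorithm, Online Dimension Reduction via Averaged Shrinkage (`ODRAS`), that works for every input sequence and hence against every adaptive adversary. It embeds each vector irrevocably in dimension $(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ and preserves all inner products of unit vectors up to error $\varepsilon$. Thus polylogarithmic dimension suffices for any fixed accuracy, whatever the input dimension. For any fixed $\alpha\in(0,1)$, we also preserve the $\alpha$-th powers of all distances up to a factor $1\pm\varepsilon$ in polylogarithmic dimension, with no assumption on the aspect ratio. Finally, if only the values of linear predictors must be preserved, the dimension is polynomial in both $\log n$ and $1/\varepsilon$.

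## 1 Introduction

Johnson and Lindenstrauss (1984) showed that $n$ points of a Euclidean space can be mapped to $O(\varepsilon^{-2}\log n)$ dimensions with distortion $1+\varepsilon$. Their lemma is the standard link between norm-based and dimension-based learning. It turns large-margin classification into low-dimensional classification (Arriaga and Vempala, 2006), turns kernels into short feature vectors (Balcan et al., 2006), and supports nearest-neighbor search (Indyk and Motwani, 1998).

A random projection can be drawn before the data arrive, so it also handles a stream that is fixed in advance. In many sequential problems, however, the stream reacts to the learner. Contexts depend on earlier actions, queries depend on earlier answers, and an opponent may inspect the published embeddings.

Adaptivity creates two difficulties. First, a linear map that reduces dimension has a kernel, and an adversary who learns the map can submit a vector from that kernel. Second, the map cannot simply be redrawn, because each new output must have the correct inner product with every output already published.

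Several methods address part of the problem. Terminal embeddings (Mahabadi et al., 2018; Narayanan and Nelson, 2019) place an arbitrary new point correctly relative to a fixed set, but say nothing about two new points. Deterministic online embeddings (Newman and Rabinovich, 2020; Bhore et al., 2024) handle all pairs, but the Euclidean construction of Bhore et al. does not control the dimension. Gram–Schmidt orthogonalization is online and exact, but may use $n$ coordinates.

In this paper, we ask whether polylogarithmically many coordinates suffice to preserve inner products against an adaptive adversary, and we show that they do. To our knowledge, no bound that is polylogarithmic in $n$ and independent of the input dimension was known. Our algorithm is a nonlinear analogue of Gram–Schmidt whose coefficient vectors have small $\ell_1$ norm, and can therefore be compressed.

Our contributions are the following. In each case a deterministic algorithm outputs $z_t\in\mathbb R^m$ after seeing only $x_1,\dots,x_t$.

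- **Inner products** (Theorem 1 and Corollary 1). With $m=(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$, we obtain $|\langle z_s,z_t\rangle-\langle x_s,x_t\rangle|\le\varepsilon\|x_s\|\|x_t\|$ for all $s,t$.
- **Distances at all scales** (Theorem 2). For $\alpha\in(0,1)$ and $m=(\log n)^{O_{\alpha,\varepsilon}(1)}$, we obtain $\|z_s-z_t\|=(1\pm\varepsilon)\|x_s-x_t\|^\alpha$ for all $s,t$. In particular, approximate nearest neighbors are preserved.
- **Linear predictors** (Theorem 3). With $m=(\varepsilon^{-1}\log n)^{O(1)}$, every $\theta$ has a counterpart $\theta'\in\mathbb R^m$ with $|\langle\theta',z_t\rangle-\langle\theta,x_t\rangle|\le\varepsilon\|\theta\|\|x_t\|$ for all $t$.

## 2 Preliminary and Related Work

This section fixes notation, states the online problem, recalls two standard tools, and reviews earlier work.

### 2.1 Notations and Definition of Atomic Norm

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\oplus$ for the orthogonal direct sum, and $\log$ for the base-2 logarithm. The horizon $n$ is known. By padding the input, we assume $n=2^L$ with $L\ge2$.

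**Definition 1.** A *dictionary* is a finite, possibly empty, set $U\subset\mathbb R^d$ of unit vectors. Its *atomic norm* is
$$\|y\|_U=\min\Big\{\sum_{u\in U}|a_u| : y=\sum_{u\in U}a_uu\Big\},$$
with value $+\infty$ outside the span of $U$.

Enlarging $U$ can only decrease $\|y\|_U$. By linear programming duality,
$$\|y\|_U=\sup_{q\in K_U}\langle q,y\rangle,\qquad K_U=\{q:|\langle q,u\rangle|\le1\text{ for all }u\in U\}.$$

### 2.2 Online Dimension Reduction

Each round $t\in[n]$ has two steps:

1. the adversary, who knows the algorithm and all earlier outputs, reveals $x_t\in\mathbb R^d$;
2. the algorithm outputs $z_t\in\mathbb R^m$, which it may never change.

A deterministic algorithm succeeds against every such adversary exactly when it succeeds on every sequence. Our bounds do not depend on $d$. Inputs from a Hilbert space, such as kernel features, are also covered, since Gram–Schmidt gives them coordinates in $\mathbb R^n$ online.

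### 2.3 Offline Projection and Shrinkage

We use the offline lemma in the following form. It is obtained by embedding the vectors together with the origin and then normalizing.

**Fact 1** (Johnson and Lindenstrauss, 1984; Engebretsen et al., 2002). *For $M\ge2$ and $\delta\in(0,1)$, there is $k(M,\delta)=O(\delta^{-2}\log M)$ with the following property. Every set of at most $M$ unit vectors has a map $G$ to unit vectors of $\mathbb R^{k(M,\delta)}$ such that $|\langle G(u),G(u')\rangle-\langle u,u'\rangle|\le\delta$ for all $u,u'$ in the set. Such a map can be found in deterministic polynomial time.*

Fix a dictionary $U$ and $\lambda>0$. Let $R_\lambda y$ be the Euclidean projection of $y$ onto $\lambda K_U$, and let $P_\lambda y=y-R_\lambda y$. These nonlinear maps are the residual and the fit of the Lasso (Tibshirani, 1996). Both are odd, because $K_U$ is symmetric.

The projection satisfies $\langle P_\lambda y,q-R_\lambda y\rangle\le0$ for all $q\in\lambda K_U$. Adding two such inequalities gives
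$$\langle P_\lambda y-P_\lambda y',\,R_\lambda y-R_\lambda y'\rangle\ge0. \tag{1}$$
Taking the supremum over $q$, and using $4\langle v,v'\rangle\le\|v+v'\|^2$, gives
$$\lambda\|P_\lambda y\|_U=\langle P_\lambda y,R_\lambda y\rangle\le\|y\|^2/4. \tag{2}$$
Finally,
$$\|R_\lambda y\|\le\lambda\quad\text{if $y$ is zero or a multiple of some }u\in U. \tag{3}$$
Indeed, the projection of a multiple of $u$ onto the slab $\{q:|\langle q,u\rangle|\le\lambda\}$ has norm at most $\lambda$. It therefore lies in the smaller set $\lambda K_U$, and so equals $R_\lambda y$.

### 2.4 Related Work

Hardt and Woodruff (2013) showed that low-dimensional linear sketches cannot estimate Euclidean norms on adaptive inputs. Robust alternatives change the task or restrict the adversary. Cherapanamjeri and Nelson (2020) answer adaptive distance queries with a data structure. Bogdanov et al. (2025) consider computationally bounded adversaries on a grid. Guo et al. (2026) develop robust dimension reduction for clustering.

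Indyk et al. (2010) studied online embeddings against oblivious adversaries. Newman and Rabinovich (2020) studied adaptive adversaries and left the trade-off between dimension and distortion open. Bhore et al. (2024) embed general metrics deterministically in $\ell_2$ by realizing a Gram matrix, whose rank may be of order $n$. Nikolov et al. (2026) study online matrix factorization, with the norms of the factors as the objective.

Several ingredients below are borrowed.

- Organizing time by dyadic intervals goes back to Bentley and Saxe (1980).
- Spreading a transition over many scales to reduce distortion appears in the spiral extension of Mahabadi et al. (2018).
- Lemma 5 averages over the exponential ball-growing partition of Bartal (1996), in the manner of Lee and Naor (2005). Indyk et al. (2010) observed that this partition can be built online.
- Theorem 2 combines scales as in Assouad (1983), using Gaussian kernels as in Bartal et al. (2011) and Gottlieb and Krauthgamer (2015).
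- Theorem 3 uses a Perceptron-type potential argument (Novikoff, 1962).

The new ingredient is the three-way split of Lemma 1 and its use along the time tree.

## 3 The `ODRAS` Algorithm

We first describe the idea and then define the algorithm. In this section all inputs satisfy $\|x_t\|\le1$.

### 3.1 Overview of `ODRAS`

Adaptivity is harmless if the data arrive in mutually orthogonal batches. Each batch can be compressed offline and tagged with its own nearly orthogonal code vector. This also preserves inner products between combinations of the data whose coefficients have small $\ell_1$ norm. `ODRAS` reduces the general case to this one.

Consider a time interval whose first half has been seen. We split any vector into three pieces. The piece explained by the first half is treated recursively in the first half. The unexplained piece is treated recursively in the second half. A third piece records the ambiguity between the two, and is stored in a batch that is available at the midpoint.

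A split at a single Lasso threshold can lose a constant fraction of the squared norm, and the recursion has depth $L$. We therefore average over thresholds with logistic weights. Up to a term of order $\varepsilon/L$, the loss is then an $O(\varepsilon)$ fraction of the squared norm of the *stored* piece. Stored pieces are never split again, so these losses do not accumulate with depth. Only $O(\varepsilon^{-1}\log(L/\varepsilon))$ dyadic thresholds are needed, which keeps the $\ell_1$ norms polylogarithmic.

### 3.2 Construction of `ODRAS`

**Parameters.** The algorithm takes $0<\gamma\le\kappa\le1/7$. Let $J$ be the least integer with $(1+\kappa)^{J-1}\ge L/\kappa$. For $-J\le j\le J$, define thresholds and weights by
$$\lambda_j=\frac{\gamma}{2L}\,2^{-J-j},\qquad p_j=F_j-F_{j-1},$$
where
$$F_{-J-1}=0,\qquad F_j=\frac{(1+\kappa)^j}{1+(1+\kappa)^j}\quad(-J\le j<J),\qquad F_J=1.$$
The weights are positive and sum to one. A direct calculation gives
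$$p_j=\kappa F_{j-1}(1-F_j)\le\kappa F_j(1-F_j)\quad(|j|<J),\qquad p_{-J},\,p_J\le\kappa/L. \tag{4}$$
We also set
$$\Gamma=(2J+2)/\lambda_J,\qquad \Lambda=1+\Gamma L^2,\qquad \delta=\gamma^2/\Lambda^2.$$

**The split.** For a dictionary $U$, write $P_j=P_{\lambda_j}$ and $R_j=R_{\lambda_j}$. Define
$$Ay=\sum_jp_jP_jy,\qquad By=y-Ay,\qquad C_jy=\sqrt{2p_j}\,(P_jy-Ay),\qquad Cy=\bigoplus_jC_jy.$$

**The tree.** The dyadic subintervals of $[n]$ form a binary tree of height $L$. An internal node $I$ has a first half $I^-$ and a second half $I^+$. We define vectors $w_t^I$ for $t\in I$ from the root downwards, starting with $w_t^{[n]}=x_t$.

At an internal node $I$, let $U_I$ consist of the normalizations of the nonzero vectors $w_s^I$ with $s\in I^-$. Let $A_I,B_I,C_I$ be the split for $U_I$, and put
$$w_t^{I^-}=w_t^I\quad(t\in I^-),\qquad w_t^{I^+}=B_Iw_t^I\quad(t\in I^+). \tag{5}$$
By induction, $w_t^I$ depends only on $x_1,\dots,x_t$. The split at $I$ is therefore known at time $\max I^-$.

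Let $D_t$ consist of the normalizations of all nonzero $w_s^I$ with $s\le t$ and $I\ni s$. These dictionaries increase with $t$. They satisfy $|D_t|\le n(L+1)$ and $U_I\subseteq D_{\max I^-}$.

**The features.** The feature space is a direct sum of copies of $\mathbb R^d$, called *blocks*. Each block $b$ has an *opening time* $o(b)$.

- A leaf $\{s\}$ has one block, which opens at time $s$.
- An internal node $I$ has $2J+1$ blocks, which open at time $\max I^-$ and hold the components of $C_I$.

There are at most $n(2J+2)$ blocks. A vector defined on the blocks of a subtree is extended by zero. For a feature vector $f$ with components $f(b)$, define
$$\operatorname{cost}(f)=\sum_b\|f(b)\|_{D_{o(b)}}.$$

Define a map $\Psi_I$ from $\mathbb R^d$ to the blocks of the subtree at $I$ by
$$\Psi_{\{s\}}(y)=y,\qquad \Psi_I(y)=\Psi_{I^-}(A_Iy)\oplus C_Iy\oplus\Psi_{I^+}(B_Iy). \tag{6}$$
This map is known by time $\max I$. The root map $\Psi=\Psi_{[n]}$ depends on future inputs and is used only in the analysis.

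The algorithm skips the splits that lie ahead of it. It uses $f_t=f_t^{[n]}$, where $f_t^{\{t\}}=w_t^{\{t\}}$ and
$$f_t^I=\begin{cases}f_t^{I^-}\oplus0\oplus0,&t\in I^-,\\[2pt] \Psi_{I^-}(A_Iw_t^I)\oplus C_Iw_t^I\oplus f_t^{I^+},&t\in I^+.\end{cases} \tag{7}$$
Thus $f_t$ is known at time $t$ and is supported on blocks with $o(b)\le t$.

**The sketch.** Before the first round, apply Fact 1 to an orthonormal family indexed by the blocks. This gives unit vectors $c_b$ with $|\langle c_b,c_{b'}\rangle|\le\delta$ for $b\ne b'$. At time $t$, apply Fact 1 to $D_t$ to obtain a map $G_t$ into $\mathbb R^{k(n(L+1),\delta)}$.

For a feature vector $f$ of finite cost, choose representations $f(b)=\sum_{u\in D_{o(b)}}a_{b,u}u$ of minimum $\ell_1$ norm, breaking ties by a fixed rule. Put
$$\operatorname{sk}(f)=\sum_b\sum_{u\in D_{o(b)}}a_{b,u}\;c_b\otimes G_{o(b)}(u). \tag{8}$$
This vector has dimension $m=k(n(2J+2),\delta)\cdot k(n(L+1),\delta)$.

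> **Algorithm 1: `ODRAS`**
>
> **Input:** $n$, $\kappa$, $\gamma$.
>
> Compute the parameters and the code vectors $c_b$. For $t=1,\dots,n$:
>
> 1. Receive $x_t$.
> 2. Compute $w_t^I$ for all $I\ni t$ by (5).
> 3. Form $D_t$, and compute and store $G_t$.
> 4. Compute $f_t$ by (6) and (7).
> 5. Output $z_t=\operatorname{sk}(f_t)$.

A round uses $O(nJ)$ projections onto polyhedra, $O(nJ)$ linear programs, and one call to Fact 1. We treat these operations as exact.

## 4 Theoretical Analysis

We analyze the split, the tree and the sketch in turn. We then treat distances and linear predictors.

### 4.1 Inner Products

**Lemma 1.** *For every dictionary $U$, the maps $A,B,C$ are odd, and the following hold for all $y,y'$.*

*(a)* $\|Ay-Ay'\|^2+\|By-By'\|^2+\|Cy-Cy'\|^2\le\|y-y'\|^2$.

*(b)* $\|Ay\|^2+\|By\|^2+(1+2\kappa)\|Cy\|^2\ge(1-2\kappa/L)\|y\|^2$.

*(c)* $2\|Ay\|_U+\sum_j\|C_jy\|_U\le\Gamma\|y\|^2$.

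*(d) If $y$ is zero or a multiple of an element of $U$, then $2\|By\|^2+\|Cy\|^2\le(\gamma/L)^2$.*

*Proof.* Oddness is inherited from the maps $P_j$.

(a) Let $\Delta$ denote the difference between the values at $y$ and $y'$. We have $B=\sum_jp_jR_j$ and $\Delta R_j-\Delta B=-(\Delta P_j-\Delta A)$. Expand $\|\Delta P_j+\Delta R_j\|^2$ and average with weights $p_j$. This gives
$$\|y-y'\|^2=\|\Delta A\|^2+\|\Delta B\|^2+\|\Delta C\|^2+2\sum_jp_j\langle\Delta P_j,\Delta R_j\rangle. \tag{9}$$
The last sum is nonnegative by (1).

(b) Put
$$E_j=\|P_jy\|^2,\qquad \ell_j=\langle P_jy,R_jy\rangle\ge0,\qquad \bar\ell=\sum_jp_j\ell_j.$$
By (9) with $y'=0$, it suffices to prove
$$\bar\ell\le\kappa\|Cy\|^2+(\kappa/L)\|y\|^2. \tag{10}$$

Let $i<j$. Since $\langle P_iy,y\rangle=E_i+\ell_i$ and $P_jy=y-R_jy$,
$$\|P_jy-P_iy\|^2=E_j-E_i-2\ell_i+2\langle P_iy,R_jy\rangle.$$
Since $R_jy\in\lambda_jK_U$ and $\lambda_j\le\lambda_i/2$, equation (2) gives $|\langle P_iy,R_jy\rangle|\le\lambda_j\|P_iy\|_U\le\ell_i/2$. Hence
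$$E_j-E_i-3\ell_i\le\|P_jy-P_iy\|^2\le E_j-E_i-\ell_i. \tag{11}$$

Define
$$S=\sum_{i<j}p_ip_j(E_j-E_i)=\sum_{k=-J}^{J-1}F_k(1-F_k)(E_{k+1}-E_k).$$
The variance identity gives $\|Cy\|^2=2\sum_{i<j}p_ip_j\|P_jy-P_iy\|^2$. The left inequality in (11) therefore yields
$$S\le\tfrac12\|Cy\|^2+3\bar\ell.$$
The right inequality in (11) yields $\ell_k\le E_{k+1}-E_k$ for $k<J$. Use this bound for $|k|<J$, and use $\ell_{\pm J}\le\|y\|^2/4$ at the two ends. By (4),
$$\bar\ell\le\kappa S+\frac{\kappa}{2L}\|y\|^2\le\frac\kappa2\|Cy\|^2+3\kappa\bar\ell+\frac{\kappa}{2L}\|y\|^2.$$
Since $3\kappa\le1/2$, this implies (10).

(c) By (2), each $\|P_jy\|_U$ is at most $\|y\|^2/(4\lambda_J)$. The same bound holds for $\|Ay\|_U$ by convexity. It follows that $\|C_jy\|_U\le\|y\|^2/\lambda_J$ for each of the $2J+1$ indices, which gives (c).

(d) We have $2\|By\|^2+\|Cy\|^2=2\sum_jp_j\|R_jy\|^2$. By (3), this is at most $2\lambda_{-J}^2\le(\gamma/L)^2$. ∎

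The next lemma shows that the loss charged to $C$ is paid only once in the whole tree.

**Lemma 2.** *For a node $I$ of height $h$, the map $\Psi_I$ is odd and 1-Lipschitz. For all $y$,*
$$(1+2\kappa)\|\Psi_I(y)\|^2\ge(1-2\kappa h/L)\|y\|^2, \tag{12}$$
$$\operatorname{cost}(\Psi_I(y))\le\|y\|_{D_{\max I}}+\Gamma h\|y\|^2. \tag{13}$$
*Moreover, $|\langle\Psi(y),\Psi(y')\rangle-\langle y,y'\rangle|\le4\kappa$ whenever $\|y\|,\|y'\|\le1$.*

*Proof.* We use induction on $h$. The statements about $\Psi_I$ are immediate at a leaf. At an internal node, write $A,B,C$ for its split. Oddness and the Lipschitz bound follow from (6) and Lemma 1(a). Lemma 1(a) also gives $\|Ay\|^2+\|By\|^2\le\|y\|^2$.

By the induction hypothesis,
$$(1+2\kappa)\|\Psi_I(y)\|^2\ge\|Ay\|^2+\|By\|^2+(1+2\kappa)\|Cy\|^2-\frac{2\kappa(h-1)}L\|y\|^2.$$
Lemma 1(b) now gives (12).

For (13), recall that $U_I\subseteq D_{\max I^-}\subseteq D_{\max I}$ and $\max I^+=\max I$. The induction hypothesis gives
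$$\operatorname{cost}(\Psi_I(y))\le\|Ay\|_{U_I}+\sum_j\|C_jy\|_{U_I}+\|By\|_{D_{\max I}}+\Gamma(h-1)\|y\|^2.$$
Since $By=y-Ay$, we have $\|By\|_{D_{\max I}}\le\|y\|_{D_{\max I}}+\|Ay\|_{U_I}$. Lemma 1(c) completes the induction.

At the root, (12) gives $\|\Psi(y)\|^2\ge(1-4\kappa)\|y\|^2$. For $y,y'$ in the unit ball, expanding $\|\Psi(y)-\Psi(y')\|^2\le\|y-y'\|^2$ then shows
$$\langle\Psi(y),\Psi(y')\rangle\ge\langle y,y'\rangle-4\kappa.$$
Replacing $y'$ by $-y'$ gives the matching upper bound. ∎

We now compare the online features with the map $\Psi$.

**Lemma 3.** *For every $t$, we have $\|f_t\|\le1$, $\|f_t-\Psi(x_t)\|\le\gamma$, and $\operatorname{cost}(f_t)\le\Lambda$.*

*Proof.* Lemma 1(a) and (5) give $\|w_t^I\|\le1$ for all $I\ni t$. We show by induction on the height $h$ of $I\ni t$ that, with $w=w_t^I$,
$$\|f_t^I\|\le\|w\|,\qquad\|f_t^I-\Psi_I(w)\|\le h\gamma/L,\qquad\operatorname{cost}(f_t^I)\le1+h\Gamma L.$$
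At the leaf, $f_t^I=\Psi_I(w)=w$. This vector is zero or a multiple of an element of $D_t$, so its cost is at most one.

Suppose $t\in I^-$. The norm and cost are the same as at $I^-$. The vector $w$ is zero or a multiple of an element of $U_I$. By Lemma 2 and Lemma 1(d),
$$\|\Psi_I(w)-\Psi_{I^-}(w)\|^2\le\|A_Iw-w\|^2+\|C_Iw\|^2+\|B_Iw\|^2\le(\gamma/L)^2.$$
So the error grows by at most $\gamma/L$.

Suppose $t\in I^+$. The first two summands in (6) and (7) agree, so the error is the same as at $I^+$. Also
$$\|f_t^I\|^2\le\|A_Iw\|^2+\|C_Iw\|^2+\|B_Iw\|^2\le\|w\|^2.$$
By (13) and Lemma 1(c), the first two summands have total cost at most $\Gamma(h-1)+\Gamma\le\Gamma L$. ∎

**Lemma 4.** *For feature vectors $f,f'$ of finite cost,*
$$|\langle\operatorname{sk}(f),\operatorname{sk}(f')\rangle-\langle f,f'\rangle|\le\delta\operatorname{cost}(f)\operatorname{cost}(f').$$

*Proof.* The inner product of $c_b\otimes G_{o(b)}(u)$ and $c_{b'}\otimes G_{o(b')}(u')$ is
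$$\langle c_b,c_{b'}\rangle\,\langle G_{o(b)}(u),G_{o(b')}(u')\rangle.$$
If $b=b'$, it is within $\delta$ of $\langle u,u'\rangle$. If $b\ne b'$, it has absolute value at most $\delta$. Expanding (8) bilinearly proves the claim. ∎

These lemmas give the main guarantee.

**Theorem 1.** *For every sequence $x_1,\dots,x_n$ in the unit ball, the outputs of `ODRAS` satisfy, for all $s,t\in[n]$,*
$$|\langle z_s,z_t\rangle-\langle x_s,x_t\rangle|\le7\kappa,\qquad\|z_s-z_t\|\le\|x_s-x_t\|+4\gamma.$$
*Their dimension is $m\le(\kappa^{-1}\log n)^{O(1/\kappa)}\gamma^{-O(1)}$.*

*Proof.* We pass from $x$ to $z$ in three steps.

- Replacing $x_s,x_t$ by $\Psi(x_s),\Psi(x_t)$ changes the inner product by at most $4\kappa$ and does not increase the distance (Lemma 2).
- Replacing these by $f_s,f_t$ changes both the inner product and the distance by at most $2\gamma$, since all four vectors lie in the unit ball (Lemmas 2 and 3).
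- Replacing these by $z_s,z_t$ changes every inner product by at most $\delta\Lambda^2=\gamma^2$ (Lemmas 3 and 4). The squared distance thus grows by at most $4\gamma^2$, and the distance by at most $2\gamma$.

Both inequalities follow, because $4\kappa+2\gamma+\gamma^2\le7\kappa$.

For the dimension, $J=O(\kappa^{-1}\log(L/\kappa))$ and $\Lambda=O(J4^JL^3/\gamma)$. Hence
$$m=O\big(\Lambda^8\gamma^{-8}\log^2(nJ)\big)\le(L/\kappa)^{O(1/\kappa)}\gamma^{-O(1)}.\qquad∎$$

**Corollary 1.** *For every $\varepsilon\in(0,1)$, there is a deterministic online algorithm with $m=(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ such that, for inputs of arbitrary norm and all $s,t\in[n]$,*
$$|\langle z_s,z_t\rangle-\langle x_s,x_t\rangle|\le\varepsilon\|x_s\|\|x_t\|.$$
*Moreover, for every $\theta\in\mathbb R^d$ there is $\theta'\in\mathbb R^m$ with $\|\theta'\|^2\le(1+\varepsilon)\|\theta\|^2$ and $|\langle\theta',z_t\rangle-\langle\theta,x_t\rangle|\le\varepsilon\|\theta\|\|x_t\|$ for all $t$.*

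*Proof.* Run `ODRAS` with horizon $2n$ and $\kappa=\gamma=\varepsilon/7$ on the normalized inputs, leaving zero inputs as they are. Multiply the $t$-th output by $\|x_t\|$. The first claim follows from Theorem 1.

For the second, let $\theta'$ be the output that would be produced if $x_{n+1}=\theta$. The first $n$ outputs do not depend on this choice, and Theorem 1 holds for every continuation of the sequence. ∎

In particular, an adaptively generated sample in the unit ball that is separable with margin $\mu>\varepsilon$ remains separable, with normalized margin at least $(\mu-\varepsilon)/(1+\varepsilon)$.

### 4.2 Distances at All Scales

An additive error says little about very close pairs. The dimension in Theorem 1 is only polynomial in $1/\gamma$, which lets us replace the additive term $4\gamma$ by a Hölder bound.

**Lemma 5.** *Let $\beta\in(0,1)$ and $\kappa\in(0,1/7]$. There is a deterministic online algorithm that maps inputs $x_t$ in the unit ball to vectors $v_t$ of dimension $(\log n)^{O_{\beta,\kappa}(1)}$ with the following property. For all $s,t$, writing $\rho=\|x_s-x_t\|$,*
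$$\|v_t\|\le2,\qquad\|v_s-v_t\|\le\rho+\rho^\beta,\qquad\big|\|v_s-v_t\|^2-\rho^2\big|\le44\kappa.$$

*Proof.* Define $\gamma$ by
$$\gamma^{1-\beta}\Big(12+2\ln n+\frac2{1-\beta}\Big)=\kappa. \tag{14}$$
Then $\gamma\le\kappa$. Let $z_t$ be the outputs of `ODRAS`. By Theorem 1, they have the stated dimension and norm at most 2.

Take independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$. Let $\tau_t$ be the first index $i$ with
$$\xi_i\le\exp(-\|x_i-x_t\|/\gamma),$$
and output $v_t=\mathbb E\,z_{\tau_t}$. Since $\tau_t\le t$, this is an explicit convex combination of $z_1,\dots,z_t$. It is deterministic, it is known at time $t$, and it has norm at most 2.

Let $Y_t=\|x_{\tau_t}-x_t\|/\gamma$. Since $\Pr(\tau_t=i)\le\exp(-\|x_i-x_t\|/\gamma)$, we have $\mathbb Ee^{Y_t}\le n$. By Jensen's inequality, every event $\mathcal E$ of probability $p>0$ satisfies
$$\mathbb E[Y_t\mathbf 1_{\mathcal E}]\le p\ln(n/p). \tag{15}$$
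Taking $p=1$ and using Theorem 1 gives
$$\|v_t-z_t\|\le\gamma(4+\ln n)\le\kappa. \tag{16}$$
So $\|v_s-v_t\|^2$ is within $16\kappa$ of $\|z_s-z_t\|^2$, which is within $28\kappa$ of $\rho^2$. This proves the third claim.

It remains to prove the second claim. If $\rho>\gamma$, then (16), Theorem 1 and (14) give
$$\|v_s-v_t\|\le\rho+\gamma(12+2\ln n)\le\rho+\rho^\beta.$$

If $\rho\le\gamma$, the two thresholds compared with any $\xi_i$ have ratio between $e^{-\rho/\gamma}$ and $e^{\rho/\gamma}$. Conditionally on $\min(\tau_s,\tau_t)=i$, the variable $\xi_i$ is uniform below the larger threshold. Hence
$$\Pr(\tau_s\ne\tau_t)\le1-e^{-\rho/\gamma}\le\rho/\gamma.$$
This settles the case $\rho=0$. For $\rho>0$, Theorem 1 gives $\|z_{\tau_s}-z_{\tau_t}\|\le\gamma(5+Y_s+Y_t)$. Apply (15) to the event $\tau_s\ne\tau_t$, and use that $p\ln(n/p)$ increases on $(0,1]$. We obtain
$$\|v_s-v_t\|\le\rho\big(5+2\ln n+2\ln(\gamma/\rho)\big)\le\rho^\beta\gamma^{1-\beta}\Big(5+2\ln n+\frac2{1-\beta}\Big)\le\rho^\beta.$$
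The middle step uses $q^{1-\beta}\ln(1/q)\le1/(1-\beta)$ with $q=\rho/\gamma\le1$. ∎

**Theorem 2.** *For all $\alpha,\varepsilon\in(0,1)$, there is a deterministic online algorithm with $m=(\log n)^{O_{\alpha,\varepsilon}(1)}$ such that, for every sequence in $\mathbb R^d$ and all $s,t\in[n]$,*
$$(1-\varepsilon)\|x_s-x_t\|^\alpha\le\|z_s-z_t\|\le(1+\varepsilon)\|x_s-x_t\|^\alpha.$$

*Proof.* Put $\beta=(1+\alpha)/2$ and $a=\min\{\alpha,\beta-\alpha\}>0$. Define
$$\psi(q)=2-2e^{-q^2/2},\qquad g(u)=e^{-2\alpha u}\psi(e^u),\qquad c=\int_{\mathbb R}g(u)\,du.$$
Since $\psi(q)\le\min\{2,q^2\}$, the function $g$ decays exponentially in both directions. Its derivative is integrable. Below we choose constants $\eta,M,\kappa>0$, in this order, depending only on $\alpha$ and $\varepsilon$. Let $Q=\lfloor2M/\eta\rfloor+1$.

For each $k\in\mathbb Z$, let $\varphi_k$ be a feature map of the Gaussian kernel of width $e^{k\eta}$. Its values are unit vectors, and
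$$\|\varphi_k(x)-\varphi_k(x')\|^2=\psi(\|x-x'\|e^{-k\eta}).$$
Run Lemma 5 on $\varphi_k(x_1),\varphi_k(x_2),\dots$, and call the outputs $v_t^k$. With $\mathbf e_0,\dots,\mathbf e_{Q-1}$ the standard basis of $\mathbb R^Q$, output
$$z_t=\sqrt{\eta/c}\,\sum_{k\in\mathbb Z}e^{\alpha k\eta}\;\mathbf e_{k\bmod Q}\otimes(v_t^k-v_1^k). \tag{17}$$

Fix $s,t$ and let $r=\|x_s-x_t\|$. If $r=0$, Lemma 5 gives $v_s^k=v_t^k$ for every $k$. Otherwise put $u_k=\ln r-k\eta$. Lemma 5 bounds $\|v_s^k-v_t^k\|$ by 4 in general, and by $2e^{\beta u_k}$ when $u_k\le0$. Therefore
$$e^{\alpha k\eta}\|v_s^k-v_t^k\|\le4r^\alpha e^{-a|u_k|}. \tag{18}$$
Applied with $s=1$, this shows that (17) converges geometrically.

Let $W=\{k:|u_k|\le M\}$. Write $z_s-z_t=Z+Z'$, where $Z$ collects the terms with $k\in W$. The set $W$ consists of at most $Q$ consecutive integers, so these terms are mutually orthogonal. Lemma 5 and (18) give
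$$\Big|\frac{\|Z\|^2}{r^{2\alpha}}-\frac\eta c\sum_{k\in W}g(u_k)\Big|\le\frac{44\kappa\eta Qe^{2\alpha M}}c,\qquad \frac{\|Z'\|}{r^\alpha}\le\frac{8\sqrt{\eta/c}\;e^{-aM}}{1-e^{-a\eta}}. \tag{19}$$

We now fix the constants.

1. For every $r$, the Riemann sum $\eta\sum_{k\in\mathbb Z}g(u_k)$ is within $\eta\int|g'|$ of $c$. Choose $\eta$ so that this error is at most $\varepsilon c/8$.
2. Choose $M$ so that $\eta\sum_{k\notin W}g(u_k)\le\varepsilon c/8$ for every $r$, and so that the second bound in (19) is at most $\varepsilon/2$. Exponential decay makes this possible.
3. Choose $\kappa\le1/7$ so that the first bound in (19) is at most $\varepsilon/4$.

Then $\|Z\|^2/r^{2\alpha}$ lies in $[1-\varepsilon/2,1+\varepsilon/2]$, and hence so does $\|Z\|/r^\alpha$. Adding $Z'$ proves the inequalities. The dimension is $Q$ times that in Lemma 5. ∎

### 4.3 Linear Predictors

Many learning applications need only that each linear predictor survives the embedding. For this purpose the dependence on $1/\varepsilon$ can be made polynomial, at the price of larger norms.

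**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a deterministic online algorithm with $m=(\varepsilon^{-1}\log n)^{O(1)}$ and $\|z_t\|\le\sqrt{L+2}\,\|x_t\|$ that has the following property. For every input sequence and every $\theta\in\mathbb R^d$, there is $\theta'\in\mathbb R^m$ such that*
$$\|\theta'\|\le\frac{2\sqrt{L+2}}\varepsilon\|\theta\|,\qquad|\langle\theta',z_t\rangle-\langle\theta,x_t\rangle|\le\varepsilon\|\theta\|\|x_t\|\quad\text{for all }t.$$

*Proof.* By rescaling, assume that $\theta$ and all $x_t$ are unit vectors. We reuse the tree and the sketch, with a single block for each node and the same opening times. The dictionaries are now $D_t=\{x_1,\dots,x_t\}$ and $U_I=\{x_s:s\in I^-\}$. Put
$$\lambda=\varepsilon^2/8,\qquad\Lambda=1+L/\lambda,\qquad\delta=\lambda/\Lambda^2.$$
Lemma 4 holds with the same proof. The sketch has dimension $O(\delta^{-4}\log^2n)=(\varepsilon^{-1}\log n)^{O(1)}$.

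Define two families of feature vectors, with all unspecified blocks equal to zero.

- The vector $f_t$ has $x_t$ in the leaf $\{t\}$. In each node $I$ with $t\in I^+$, it has $P_\lambda x_t$, computed with the dictionary $U_I$.
- The vector $g_s$ has $x_s$ in the leaf $\{s\}$ and in each node $I$ with $s\in I^-$.

Both have squared norm at most $L+1$, and both have cost at most $\Lambda$ by (2). The algorithm outputs $z_t=\operatorname{sk}(f_t)$, which is known at time $t$. The vectors $q_s=\operatorname{sk}(g_s)$ are used only in the analysis. Lemma 4 gives $\|z_t\|^2,\|q_s\|^2\le L+2$.

If $s<t$, the only block shared by $g_s$ and $f_t$ is the lowest common ancestor of $s$ and $t$. There $x_s\in U_I$, so $|\langle x_s,x_t-P_\lambda x_t\rangle|\le\lambda$. If $s=t$, only the leaf is shared. If $s>t$, no block is shared. By Lemma 4,
$$\big|\langle q_s,z_t\rangle-\mathbf 1[s\le t]\langle x_s,x_t\rangle\big|\le2\lambda\quad\text{for all }s,t. \tag{20}$$

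Now set $r_0=\theta$ and $r_t=r_{t-1}-a_tx_t$. Here $a_t=\langle r_{t-1},x_t\rangle$ if this number exceeds $\varepsilon/2$ in absolute value, and $a_t=0$ otherwise. In both cases,
$$\Big|\langle\theta,x_t\rangle-\sum_{s\le t}a_s\langle x_s,x_t\rangle\Big|=|\langle r_t,x_t\rangle|\le\varepsilon/2.$$
Also $\|r_t\|^2=\|r_{t-1}\|^2-a_t^2$. Thus $\sum_ta_t^2\le1$, and so $\sum_t|a_t|\le2/\varepsilon$.

The vector $\theta'=\sum_sa_sq_s$ has the stated norm. By (20), its error on each round is at most $\varepsilon/2+2\lambda\cdot2/\varepsilon=\varepsilon$. ∎

## 5 Discussions

For fixed small $\varepsilon$, even an offline embedding of $n$ orthonormal vectors needs $\Omega(\log n)$ dimensions (Alon, 2003). Corollary 1 therefore shows that, at fixed accuracy, irrevocable outputs and an adaptive adversary increase the worst-case dimension at most polynomially.

The results have three limitations. First, the exponent of $\log n$ in Corollary 1 grows with $1/\varepsilon$. We obtain a fully polynomial bound only for linear predictors. Second, Theorem 2 lets every distance be read off with small relative error, but it does not cover $\alpha=1$. We do not know whether unpowered distances can be preserved with distortion $1+\varepsilon$ in polylogarithmic dimension. Third, the encoder keeps its past inputs. The savings are in the published representation and in the algorithms that use it, not in the encoder's memory.

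## References

- N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 2003.
- R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 1983.
- M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.
- Y. Bartal, B. Recht, and L. Schulman. Dimensionality reduction: Beyond the Johnson–Lindenstrauss bound. In *SODA*, 2011.
- J. Bentley and J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- S. Bhore, A. Filtser, and C. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. In *SODA*, 2024. arXiv:2310.14078.
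- A. Bogdanov, A. Rosen, N. Vafa, and V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331, 2025.
- Y. Cherapanamjeri and J. Nelson. On adaptive distance estimation. In *NeurIPS*, 2020.
- L. Engebretsen, P. Indyk, and R. O'Donnell. Derandomized dimensionality reduction with applications. In *SODA*, 2002.
- L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension reduction. *Discrete & Computational Geometry*, 2015.
- C. Guo, S. Jiang, R. Krauthgamer, D. Woodruff, S. Xie, and S. Zhou. Adversarially robust streaming algorithms for $(k,z)$-clustering. arXiv:2611.07678, 2026.
- M. Hardt and D. Woodruff. How robust are linear sketches to adaptive inputs? In *STOC*, 2013.
- P. Indyk, A. Magen, A. Sidiropoulos, and A. Zouzias. Online embeddings. In *APPROX*, 2010.
- P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.
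- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
- J. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 2005.
- S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In *STOC*, 2018.
- S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. In *STOC*, 2019.
- I. Newman and Y. Rabinovich. Online embedding of metrics. In *SWAT*, 2020. arXiv:2303.15945.
- A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
- A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.
- R. Tibshirani. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, 1996.
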